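\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\Lag}{Lag}
\DeclareMathOperator{\Id}{Id}

\title[Duality with storage fees by least squares]{A least squares proof of duality for optimal transport with storage fees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q22, 49N15}

\begin{document}

\begin{abstract}
We give a short proof of the strong duality theorem of Bansil and Kitagawa for semi-discrete optimal transport with a convex storage fee. We minimize a sum of two squares and differentiate once. This produces a primal minimizer and shows at the same time that there is no duality gap. No separation, minimax, or duality theorem is invoked, and there is no approximation procedure. We then recover the existence of dual maximizers, the characterization of optimizers, and uniqueness, without using any result from classical optimal transport.
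\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Semi-discrete transport with storage fees}

Let $\mu$ be a Borel probability measure on a compact set $X\subset\R^n$, let $Y=\{y_1,\dots,y_N\}$ be a set of $N$ points, and let $c:X\times Y\to\R$ be continuous. Each vector $\lambda$ in the simplex
\[
\Lambda:=\Big\{\lambda\in\R^N \;\Big|\; \lambda^j\ge 0,\ \sum_{j=1}^N\lambda^j=1\Big\}
\]
determines a measure $\nu_\lambda:=\sum_j\lambda^j\delta_{y_j}$. In semi-discrete optimal transport $\lambda$ is prescribed, and one minimizes $\int c\,d\gamma$ over the set $\Pi(\mu,\nu_\lambda)$ of probability measures on $X\times Y$ with marginals $\mu$ and $\nu_\lambda$. In the problem with storage fees $\lambda$ is free, but choosing it costs $F(\lambda)$ for a given convex function $F$. The \emph{primal problem} is thus
\begin{equation}\label{eqn: primal}
\min_{\lambda\in\Lambda,\ \gamma\in\Pi(\mu,\nu_\lambda)}\ \int_{X\times Y}c\,d\gamma+F(\lambda).
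\end{equation}

If the $y_j$ are viewed as warehouses, the constraint says that the amount shipped to each warehouse equals the space rented there. Our approach is to let shipping and renting be decided independently. We then minimize the squared mismatch between the two, plus the square of the amount by which the total cost exceeds the value of the dual problem. If any excess remained at the minimum, the mismatch divided by the excess would be a list of prices doing better than the dual value, which is impossible.

\subsection{Previous results}

Crippa, Jimenez, and Pratelli \cite{CJP} studied \eqref{eqn: primal} for fees that are sums of functions of the individual $\lambda^j$. For general convex fees, strong duality and the characterization of optimizers are due to Bansil and Kitagawa \cite[Theorems 3.3 and 4.7]{BK}; numbering and comparisons here refer to the May 2019 version of that paper. They obtain duality from the Fenchel--Rockafellar theorem in $C(X\times Y)$, after computing two conjugates on the space of Radon measures and applying the biconjugation theorem $F^{**}=F$. Their characterization further relies on classical Kantorovich duality, the generalized Brenier theorem, and strict convexity of the optimal transport cost as a function of $\lambda$. The proofs below use none of these. One could also derive duality by combining $F^{**}=F$ with a minimax theorem such as \cite{Sion}, but this leaves the work to two general theorems, both of which we avoid.

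The work closest in method is that of Korman, McCann, and Seis \cite{KMS}, who prove duality for capacity constrained transport without the Hahn--Banach theorem. They penalize the marginal constraints quadratically with weight $1/(2\varepsilon)$, prove a duality theorem for each penalized problem, and let $\varepsilon\to0$. As they do, we read a dual variable off the error in a marginal, but we need neither a penalized dual problem nor a limit.

The devices we use are classical. Adding the squared constraint error to the squared excess of the objective over a lower bound goes back to a numerical method of Morrison \cite{Mor}. Geometrically, our first variation is the nearest point construction of a separating hyperplane, familiar from the proof of the minimax theorem in \cite{vNM}. What shortens the argument is taking the dual value itself as the lower bound, so that a single minimization does everything. The remaining steps are standard: compare \cite[Proposition 1.11]{San} and \cite[Proposition 3.5]{BK} for the use of a double transform, and the proof of \cite[Theorem 2.15]{BSW} for reading optimality conditions off the duality gap.

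\subsection{Outline}

Section \ref{section: dual} contains a formula for the duality gap, the proof of strong duality (Theorem \ref{thm: duality}), and the existence of dual maximizers. In Section \ref{section: optimizers} the same formula gives the characterization of optimizers (Theorem \ref{thm: characterization}) and uniqueness. We do not revisit the stability results of \cite{BK}.

\subsection{Notation and conventions}\label{subsection: notation}

Throughout, $X$, $Y$, $\mu$, and $c$ are as above. The function $F:\R^N\to\R\cup\{+\infty\}$ is convex and lower semicontinuous, and $\dom(F):=\{F<+\infty\}$ is a nonempty subset of $\Lambda$. These are the hypotheses of \cite{BK}, except that we do not ask for $c\ge0$ or $\spt\mu=X$, and we assume absolute continuity of $\mu$ only in Subsection \ref{subsection: twist}. We write $a_+:=\max(a,0)$ and $\mathbf 1:=(1,\dots,1)$, and regard $\psi\in\R^N$ as the function $\psi(y_j)=\psi^j$ on $Y$.

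Let $\Gamma_\mu$ be the set of Borel probability measures on $X\times Y$ with first marginal $\mu$, and let $m(\gamma)\in\Lambda$ have components $\gamma(X\times\{y_j\})$. On the convex set $Z:=\Gamma_\mu\times\Lambda$ define the \emph{total cost} and the \emph{mismatch}
\[
P(\gamma,\lambda):=\int_{X\times Y}c\,d\gamma+F(\lambda),\qquad R(\gamma,\lambda):=m(\gamma)-\lambda.
\]
Then $P$ is convex and $R$ is affine. We call $z\in Z$ \emph{admissible} if $R(z)=0$, so that \eqref{eqn: primal} asks for the minimum of $P$ over admissible points. We fix some $\bar\lambda\in\dom(F)$. The point $\bar z:=(\mu\otimes\nu_{\bar\lambda},\bar\lambda)$ is then admissible, with $P(\bar z)<+\infty$.

The one result quoted in the proof of duality is that every sequence of Borel probability measures on a compact metric space has a subsequence converging weakly to a probability measure \cite[Theorem 5.1]{Bil}. Weak limits preserve the first marginal, so $Z$ is sequentially compact. Since $c$ and the indicator functions of the sets $X\times\{y_j\}$ are continuous on $X\times Y$, the function $P$ is lower semicontinuous and $R$ is continuous on $Z$.

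\section{The dual problem}\label{section: dual}

Here we set up the dual problem, show that its value equals that of \eqref{eqn: primal}, and show that both values are attained.

\subsection{The duality gap}

\begin{defin}
For $\psi\in\R^N$, the \emph{Legendre transform} of $F$ and the \emph{$c^*$-transform} of $\psi$ are
\[
F^*(\psi):=\sup_{\lambda\in\Lambda}\big(\inner{\psi}{\lambda}-F(\lambda)\big),\qquad
\psi^{c^*}(x):=\max_{1\le j\le N}\big(-c(x,y_j)-\psi^j\big).
\]
The \emph{Laguerre cell} $\Lag_j(\psi)$ is the closed set of $x\in X$ at which the index $j$ attains this maximum. We define a Borel map by $T_\psi(x):=y_j$, where $j$ is the least index with $x\in\Lag_j(\psi)$, and put $\gamma_\psi:=(\Id\times T_\psi)_\#\mu\in\Gamma_\mu$. The \emph{dual functional} is
\[
D(\psi):=-\int_X\psi^{c^*}d\mu-F^*(\psi).
\]
\end{defin}

Both $F^*$ and $D$ are finite, since the lower semicontinuous function $F$ is bounded below on the compact set $\Lambda$ and is finite at $\bar\lambda$. For $z=(\gamma,\lambda)\in Z$ and $\psi\in\R^N$, the definitions give
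\begin{equation}\label{eqn: gap}
\begin{split}
P(z)+\inner{\psi}{R(z)}-D(\psi)
&=\int_{X\times Y}\big(c(x,y)+\psi(y)+\psi^{c^*}(x)\big)\,d\gamma\\
&\quad+\big(F(\lambda)+F^*(\psi)-\inner{\psi}{\lambda}\big).
\end{split}
\end{equation}
Both terms on the right are nonnegative. The first is zero for $\gamma=\gamma_\psi$, and the second has infimum zero over $\lambda\in\Lambda$. As $\gamma$ and $\lambda$ vary independently in $Z$,
\begin{equation}\label{eqn: inf}
D(\psi)=\inf_{z\in Z}\big(P(z)+\inner{\psi}{R(z)}\big).
\end{equation}

\subsection{Strong duality}

\begin{thm}[Strong duality]\label{thm: duality}
The minimum in \eqref{eqn: primal} is attained, and it equals the value of the dual problem
\begin{equation}\label{eqn: dual}
\sup\Big\{-\int_X\varphi\,d\mu-F^*(\psi)\;\Big|\;
\begin{array}{l}
(\varphi,\psi)\in C(X)\times\R^N,\\
-\varphi(x)-\psi^j\le c(x,y_j)\ \text{for all } x,\,j
\end{array}\Big\}.
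\end{equation}
\end{thm}

\begin{proof}
The constraint in \eqref{eqn: dual} says that $\varphi\ge\psi^{c^*}$, and $\psi^{c^*}$ is continuous, so \eqref{eqn: dual} equals $d:=\sup_{\R^N}D$. By \eqref{eqn: inf} we have $d\le P(z)$ for every admissible $z$; taking $z=\bar z$ shows that $d$ is finite. It remains to find $z_0\in Z$ with $P(z_0)\le d$ and $R(z_0)=0$.

Let $z_0$ minimize the lower semicontinuous function
\[
Q(z):=\big(P(z)-d\big)_+^2+|R(z)|^2
\]
on the sequentially compact set $Z$. The minimum is finite because $Q(\bar z)$ is. Put $s:=(P(z_0)-d)_+$ and $v:=R(z_0)$. Take any $z\in Z$ with $P(z)<+\infty$ and any $t\in[0,1]$. Since $P$ is convex, $R$ is affine, and $a\le b$ implies $a_+^2\le b^2$,
\[
s^2+|v|^2\le Q\big((1-t)z_0+tz\big)\le\big((1-t)s+t(P(z)-d)\big)^2+\big|(1-t)v+tR(z)\big|^2.
\]
The right hand side is a polynomial in $t$ which equals $s^2+|v|^2$ at $t=0$. Its derivative there is therefore nonnegative, that is,
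\begin{equation}\label{eqn: variation}
s\big(P(z)-d\big)+\inner{v}{R(z)}\ge s^2+|v|^2.
\end{equation}
If $s>0$, we divide by $s$ and take the infimum over $z$. By \eqref{eqn: inf} this gives $D(v/s)\ge d+s$, contrary to the definition of $d$. Hence $s=0$. Now \eqref{eqn: variation} with $z=\bar z$ reads $0\ge|v|^2$. Thus $P(z_0)\le d$ and $R(z_0)=0$.
\end{proof}

\subsection{Existence of dual maximizers}

Since the constraint in \eqref{eqn: dual} is $\varphi\ge\psi^{c^*}$ and both functions are continuous, a pair satisfying it is maximizing exactly when $\psi$ maximizes $D$ and $\varphi=\psi^{c^*}$ on $\spt\mu$. Attainment is therefore a question about a function on $\R^N$. Define $\psi^{c^*c}\in\R^N$ by
\begin{equation}\label{eqn: double}
(\psi^{c^*c})^j:=\max_{x\in X}\big(-c(x,y_j)-\psi^{c^*}(x)\big).
\end{equation}
The expression being maximized is at most $\psi^j$, with equality precisely on $\Lag_j(\psi)$. Hence
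\begin{equation}\label{eqn: cells}
(\psi^{c^*c})^j\le\psi^j,\quad\text{with equality if and only if }\Lag_j(\psi)\ne\emptyset.
\end{equation}

\begin{prop}\label{prop: attainment}
Problem \eqref{eqn: dual} has a maximizing pair $(\psi^{c^*},\psi)$ with $\psi=\psi^{c^*c}$.
\end{prop}

\begin{proof}
Given $\psi\in\R^N$, let $\eta:=\psi^{c^*c}$. Then $\eta^{c^*}\le\psi^{c^*}$ by \eqref{eqn: double}. On the other hand, $\eta\le\psi$ componentwise, which gives $\eta^{c^*}\ge\psi^{c^*}$ and $F^*(\eta)\le F^*(\psi)$. Thus $\eta^{c^*c}=\eta$ and $D(\eta)\ge D(\psi)$. By \eqref{eqn: double}, any two components of $\eta$ differ by at most $M:=\max c-\min c$.

Adding $r\mathbf 1$ to $\psi$ lowers $\psi^{c^*}$ by $r$ and raises $F^*(\psi)$ by $r$, so it leaves $D$ unchanged. Consequently $D$ has the same supremum on the cube $[0,M]^N$ as on $\R^N$. This supremum is attained, because $|D(\psi)-D(\psi')|\le2\max_j|\psi^j-\psi'^j|$. Replacing a maximizer by the corresponding $\eta$ finishes the proof.
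\end{proof}

\section{Relationships between optimizers}\label{section: optimizers}

We now use the vanishing of the two terms in \eqref{eqn: gap} to describe the optimizers, first in general and then when ties between warehouses are negligible.

\subsection{Optimality conditions for continuous costs}

As usual, $\psi\in\partial F(\lambda)$ means that $F(\lambda')\ge F(\lambda)+\inner{\psi}{\lambda'-\lambda}$ for all $\lambda'\in\R^N$. By the definition of $F^*$, this is the same as $F(\lambda)+F^*(\psi)=\inner{\psi}{\lambda}$.

\begin{prop}\label{prop: slackness}
Let $(\gamma,\lambda)$ be admissible and $\psi\in\R^N$. The following are equivalent:
\begin{enumerate}
\item[(a)] $(\gamma,\lambda)$ is a minimizer in \eqref{eqn: primal} and $\psi$ maximizes $D$;
\item[(b)] $\gamma$ is concentrated on $S_\psi:=\bigcup_j\big(\Lag_j(\psi)\times\{y_j\}\big)$, and $\psi\in\partial F(\lambda)$.
\end{enumerate}
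\end{prop}

\begin{proof}
By Theorem \ref{thm: duality}, (a) holds if and only if $P(\gamma,\lambda)=D(\psi)$. As $R(\gamma,\lambda)=0$, this means that both terms on the right of \eqref{eqn: gap} vanish. The integrand there is nonnegative with zero set $S_\psi$, so this is (b).
\end{proof}

\subsection{Characterization under the twist condition}\label{subsection: twist}

\begin{defin}
The cost $c$ satisfies the \emph{twist condition} if each $c(\cdot,y_j)$ is $C^1$ on $X$ (that is, the restriction of a $C^1$ function on a neighborhood of $X$), and $\nabla_xc(x,y_j)\ne\nabla_xc(x,y_k)$ whenever $x\in X$ and $j\ne k$.
\end{defin}

\begin{thm}\label{thm: characterization}
Let $c$ satisfy the twist condition, and let $\mu$ be absolutely continuous with respect to Lebesgue measure. For every minimizer $(\gamma,\lambda)$ in \eqref{eqn: primal} and every maximizer $(\varphi,\psi)$ in \eqref{eqn: dual}, we have $\gamma=\gamma_\psi$ and
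\begin{enumerate}
\item[(i)] $\psi\in\partial F(\lambda)$;
\item[(ii)] $\lambda^j=\mu(\Lag_j(\psi))$ for every $j$;
\item[(iii)] $\psi^j=(\psi^{c^*c})^j$ whenever $\lambda^j>0$.
\end{enumerate}
Conversely, if $\lambda\in\Lambda$ and $\psi\in\R^N$ satisfy \textup{(i)} and \textup{(ii)}, then $(\gamma_\psi,\lambda)$ is a minimizer in \eqref{eqn: primal} and $(\psi^{c^*},\psi)$ is a maximizer in \eqref{eqn: dual}.
\end{thm}

\begin{proof}
For any $\psi$ and $j\ne k$, the compact set $\Lag_j(\psi)\cap\Lag_k(\psi)$ lies in a level set of $c(\cdot,y_j)-c(\cdot,y_k)$, a function whose gradient does not vanish on $X$. By the implicit function theorem it is covered by finitely many $C^1$ hypersurfaces, so it is $\mu$-null. Thus $\mu$-almost every point lies in exactly one cell. It follows that $m(\gamma_\psi)^j=\mu(\Lag_j(\psi))$. It also follows that any $\gamma\in\Gamma_\mu$ concentrated on $S_\psi$ satisfies $y=T_\psi(x)$ for $\gamma$-almost every $(x,y)$, and hence equals $\gamma_\psi$.

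If $(\gamma,\lambda)$ and $(\varphi,\psi)$ are optimal, then $\psi$ maximizes $D$, so Proposition \ref{prop: slackness} gives (i) and $\gamma=\gamma_\psi$. Then $\lambda=m(\gamma_\psi)$, which is (ii). If $\lambda^j>0$, then $\Lag_j(\psi)$ is nonempty by (ii), and (iii) follows from \eqref{eqn: cells}.

Conversely, (ii) says that $(\gamma_\psi,\lambda)$ is admissible. Since $\gamma_\psi$ is concentrated on $S_\psi$ and (i) holds, Proposition \ref{prop: slackness} shows that both pairs are optimal.
\end{proof}

\begin{cor}
Under the hypotheses of Theorem \ref{thm: characterization}, problem \eqref{eqn: primal} has exactly one minimizer, and its plan is induced by a map.
\end{cor}

\begin{proof}
A minimizer exists by Theorem \ref{thm: duality}. Fix $\psi$ as in Proposition \ref{prop: attainment}. By Theorem \ref{thm: characterization}, every minimizer equals $(\gamma_\psi,m(\gamma_\psi))$.
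\end{proof}

\end{document}
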